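# Directional Privacy Dynamics of Noisy Gradient Descent: From Strong Convexity to Leverage

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does the last iterate of noisy gradient descent reveal about a record whose gradient points where the loss is sharply curved? The best known guarantees scale as $S_g^2/\lambda$. They pair the largest gradient sensitivity $S_g$ with the smallest curvature $\lambda$, even when the two never occur in the same direction. We replace this ratio by an integral of the sensitivity measured through the resolvent of the Hessian. In particular, the Rényi privacy loss is controlled by the record's *leverage*, with only logarithmic dependence on the condition number. The improvement can be a factor of the dimension. For exp-concave losses without strong convexity, the privacy loss grows at most logarithmically in the number of iterations, even on unbounded domains. Our formula is tight up to a universal constant for every curvature matrix and every sensitivity body, given a factor of two of slack in the smoothness. The logarithm is necessary already in dimension two.

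## 1 Introduction

When only the final model is released, composition theorems can greatly overstate the privacy loss of training. Chourasia, Ye and Shokri [1] showed this for noisy gradient descent (Noisy GD) on $\lambda$-strongly convex, $\beta$-smooth losses. With $n$ records, gradient sensitivity $S_g$, step size $\eta$ and noise level $\sigma$, they proved that the $K$-th iterate satisfies $(\alpha,\varepsilon)$-Rényi differential privacy (RDP) for

$$\varepsilon=\frac{\alpha S_g^2}{\lambda n^2\sigma^2}\big(1-e^{-\lambda\eta K/2}\big).$$

Later work, much of it based on privacy amplification by iteration [2], covers mini-batches [3], convex losses on bounded domains [4], and weaker regularity [6, 7]. In the setting of [1], the state of the art is due to Bok, Su and Altschuler [5]:

$$\varepsilon=\frac{\alpha\eta S_g^2}{4n^2\sigma^2}\cdot\frac{1+c}{1-c}\cdot\frac{1-c^K}{1+c^K},\qquad c=\max\{|1-\eta\lambda|,|1-\eta\beta|\}.\tag{1}$$

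For $\eta\le 2/(\lambda+\beta)$, no bound stated in terms of $\lambda,\beta,S_g$ alone improves on (1). However, (1) treats every record as if it pushed with full force along the flattest direction of the loss. We ask what the privacy loss is when that cannot happen.

**Our guarantee.** Let $g(\theta)$ be the difference between the gradients of the two exchanged records, and let $H(\theta)$ be the Hessian of the empirical loss. In simplified form, we prove that Noisy GD is $(\alpha,\varepsilon)$-RDP with

$$\varepsilon=\frac{5\alpha}{2n^2\sigma^2}\int_0^{\min\{\eta K,\,1/\lambda\}}\ \sup_\theta\ g(\theta)^\top\big(I+\tau H(\theta)\big)^{-1}g(\theta)\,d\tau .\tag{2}$$

The Hessians need not commute, and $\lambda=0$ is allowed. In terms of the leverage $S_H^2=\sup g^\top H^{-1}g$ and the condition number $\kappa=\beta/\lambda$, the ratio $S_g^2/\lambda$ can be replaced by $O(S_H^2\log(1+\kappa))$. The leverage never exceeds $S_g^2/\lambda$, and it can be smaller by a factor of $\kappa$. We derive (2) from a comparison theorem that contains (1) as a special case, constants included.

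**Tightness and utility.** The comparison theorem is exact. Formula (2) gives the worst-case privacy loss, up to a universal constant, over all losses with $A\preceq H\preceq\beta I$ and $g\in G$. This holds for *each* matrix $0\preceq A\preceq\frac\beta2I$ and *each* symmetric convex body $G$. The smaller privacy bound also yields a smaller excess risk.

**Related ideas.** Our coupling is the shift argument of [2, 4, 5], which has a continuous-time precursor in [9]. Nonlinear recursions for the gap between two runs appear in [6, 7]. Logarithms caused by additive errors in the squared gap appear in [7, 8]. These analyses bound contraction and sensitivity separately. What we add is their joint, direction-by-direction treatment, formula (2), and the lower bounds.

Leverage governs the per-instance privacy of posterior sampling in linear regression [10], and individual sensitivities are used for ridge regression with Langevin dynamics in [11]. For the Gibbs distribution, a leverage bound under a fixed curvature matrix follows from [12]. We show that it fails for the iterates. Anisotropic *noise*, which changes the algorithm, is studied in [13].

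## 2 Preliminaries on differential privacy

Datasets $D,D'\in\mathcal X^n$ are neighbors if they differ in one record. We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function.

**Definition 2.1 (Rényi DP [15]).** For $\alpha>1$, let $R_\alpha(P\|Q)=\frac1{\alpha-1}\log\int(dP/dQ)^\alpha dQ$. An algorithm is $(\alpha,\varepsilon)$-RDP if $R_\alpha\le\varepsilon$ for its output laws on all neighbors.

**Definition 2.2 (Gaussian DP [14]).** Laws $P,Q$ are $\mu$-*indistinguishable* if $P(E)\le\Phi(\Phi^{-1}(Q(E))+\mu)$ for all events $E$, and likewise with $P,Q$ exchanged. An algorithm is $\mu$-GDP if this holds for its output laws on all neighbors.

We use three standard facts.

* **(F1)** $\mu$-indistinguishability is preserved by post-processing and implies $R_\alpha\le\alpha\mu^2/2$ for all $\alpha>1$ [14].
* **(F2)** Suppose that, given the past, the $k$-th term of a sequence has law $\mathcal N(m_k,I)$, where $|m_k|\le\mu_k$ for constants $\mu_k$. Then the sequence is $(\sum_k\mu_k^2)^{1/2}$-indistinguishable from an i.i.d. standard Gaussian sequence [14].
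* **(F3)** $R_\alpha$ does not increase under post-processing, and it is jointly lower semicontinuous under weak convergence [16].

## 3 Privacy analysis of noisy gradient descent

Let $\mathcal C\subseteq\mathbb R^d$ be closed and convex, and let $\mathcal L_D=\frac1n\sum_{x\in D}\ell(\cdot\,;x)$. The losses are twice continuously differentiable near $\mathcal C$. Unless stated otherwise, we assume on $\mathcal C$ that

$$\lambda I\preceq\nabla^2\mathcal L_D\preceq\beta I,\qquad |\nabla\ell(\theta;x)-\nabla\ell(\theta;x')|\le S_g,\qquad \lambda\ge0,\qquad\eta\le1/\beta .$$

We call $T=\min\{\eta K,1/\lambda\}$ the *effective horizon*.

> **Algorithm 1 (Noisy GD).** Choose $\theta_0\in\mathcal C$ independently of the data. For $k=0,\dots,K-1$, draw a fresh $Z_k\sim\mathcal N(0,I)$ and set
> $$\theta_{k+1}=\Pi_{\mathcal C}\big(\theta_k-\eta\nabla\mathcal L_D(\theta_k)+\sqrt{2\eta}\,\sigma Z_k\big).$$
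> Release $\theta_K$.

Fix neighbors $D,D'$, with outputs $\theta_K,\theta'_K$. The results of this section hold for each such pair. They become GDP and RDP guarantees when their hypotheses hold uniformly over pairs. The index $j=K-1-k$ counts iterations backward from the release. Proofs are in the appendix.

### 3.1 Bridging neighboring datasets

Let $U=n(\mathcal L_{D'}-\mathcal L_D)$ be the difference between the losses of the exchanged records. Let $t:[0,1]\to[0,1]$ be continuously differentiable, with $t(0)=0$ and $t(1)=1$. We take $t(w)=w$ except in Corollary 2. Define

$$H(\theta,w)=\nabla^2\mathcal L_D(\theta)+\tfrac{t(w)}n\nabla^2U(\theta),\qquad g(\theta,w)=t'(w)\nabla U(\theta).$$

**Definition 3.1 (Envelope).** An *envelope* is a compact convex set $W\subset[0,\infty)^2$ such that $(c,a)\in W$ implies $[0,c]\times[0,a]\subseteq W$. The pair $D,D'$ *has envelope* $W$ if

$$\big(\,|(I-\eta H(\theta,w))v|,\ |g(\theta,w)\cdot v|\,\big)\in W\quad\text{for all }\theta\in\mathcal C,\ w\in[0,1],\ |v|=1 .$$

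An envelope records which contraction factors and sensitivities can occur at the same point and in the same direction.

**Lemma 1 (Growth of the gap).** *Suppose $D,D'$ has envelope $W$, and let $F(r)=\max_{(c,a)\in W}(cr+a)$. If $x,y\in\mathcal C$ and $|y-x|\le\frac\eta nr$, then*

$$\big|(y-\eta\nabla\mathcal L_{D'}(y))-(x-\eta\nabla\mathcal L_D(x))\big|\le\tfrac\eta nF(r).$$

### 3.2 Comparison with a scalar recursion

Consider a scalar linear recursion that, $j$ steps before the end, contracts by $c_j$, is pushed by $a_j$, and receives unit Gaussian noise. With these pairs restricted to $W$, the largest signal-to-noise ratio of its final state is

$$M_K(W)=\max\left\{\frac{\sum_{j<K}a_jp_j}{(\sum_{j<K}p_j^2)^{1/2}}\ :\ (c_j,a_j)\in W,\ \ p_0=1,\ \ p_{j+1}=c_jp_j\right\}.\tag{3}$$

Noisy GD leaks no more than the worst such recursion.

**Theorem 1 (Scalar comparison).** *If $D,D'$ has envelope $W$, then $\theta_K$ and $\theta_K'$ are $\mu$-indistinguishable with*

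$$\mu^2=\frac{\eta}{2n^2\sigma^2}M_K(W)^2 .$$

*This requires neither convexity nor a bound on $\eta$.*

The rectangle $[0,c]\times[0,S_g]$ is always an envelope for the pair, and it gives exactly (1) (Appendix A). With the smallest envelope, Theorem 1 is therefore never worse than (1).

### 3.3 Privacy guarantee for Noisy GD

We now turn (3) into a closed form.

**Definition 3.2 (Sensitivity profile).** For $\tau\ge0$, let

$$\rho(\tau)=\sup_{\theta\in\mathcal C,\ w\in[0,1]}\ g(\theta,w)^\top\big(I+\tau H(\theta,w)\big)^{-1}g(\theta,w).$$

The profile discounts the components of $g$ that the dynamics damp within time $\tau$.

**Theorem 2 (Main theorem).** *Let $\tau_j=((1+\eta\lambda)^j-1)/\lambda$, with $\tau_j=\eta j$ when $\lambda=0$. Then $\theta_K$ and $\theta'_K$ are $\mu$-indistinguishable with*

$$\mu^2=\frac{\eta}{n^2\sigma^2}\sum_{j=0}^{K-1}\rho(\tau_j)\ \le\ \frac5{n^2\sigma^2}\int_0^T\rho(\tau)\,d\tau .$$

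*In particular, $R_\alpha(\theta_K\|\theta_K')\le\alpha\mu^2/2$ for every $\alpha>1$.*

The term $\rho(\tau_j)$ is the charge for the iteration performed $j$ steps before the release. Ignoring directions gives $\rho(\tau_j)\le S_g^2(1+\eta\lambda)^{-j}$, which recovers the exponential convergence found in [1]. The next two results use the directions.

**Corollary 1 (Leverage bound).** *If $gg^\top\preceq S_H^2H$ for all $(\theta,w)$, then*

$$R_\alpha(\theta_K\|\theta'_K)\le\frac{\alpha S_H^2}{2n^2\sigma^2}\big(3+\log(1+\beta T)\big).$$

For invertible $H$, the hypothesis reads $g^\top H^{-1}g\le S_H^2$. Note that $\beta T\le\min\{K,\kappa\}$.

The curvature can even come from the exchanged records themselves. This gives a guarantee for all datasets, with no regularization.

**Corollary 2 (Exp-concave losses).** *Let $\ell(\theta;x)=f(\theta;x)+r(\theta)$, where $r$ is convex and $\nabla^2f\succeq\gamma\nabla f\nabla f^\top$ on $\mathcal C$ for some $\gamma>0$. Then Noisy GD is $(\alpha,\varepsilon)$-RDP with*

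$$\varepsilon=\frac{\pi^2\alpha}{2\gamma n\sigma^2}\big(3+\log(1+\beta T)\big).$$

**Examples.**

1. *Sobolev regularization.* Let $\ell=f(\theta\cdot\psi(x),y)+\frac\lambda2\sum_{i\le d}i^2\theta_i^2$, where $|\psi_i|\le1$ and $f$ is convex, smooth and 1-Lipschitz in its first argument. Here $S_g^2$ can be of order $d$. In contrast, $\rho(\tau)\le4\sum_i(1+\tau\lambda i^2)^{-1}\le2\pi/\sqrt{\tau\lambda}$, so $\int_0^T\rho\le4\pi/\lambda$ in every dimension (Table 1).

2. *Label privacy.* Consider least squares with a public design and private labels in $[0,1]$. Then $S_H^2$ is at most $n$ times the largest diagonal entry of the hat matrix. For a balanced design this is $O(d)$, however ill-conditioned the design is.

3. *Intensity estimation.* Let $\ell=b\cdot\theta-\log(1+x\cdot\theta)$ on the nonnegative orthant, with bounded records $x\ge0$. The loss is not strongly convex and the domain is unbounded, so the convergent bounds of [1, 3, 4, 5] do not apply. Composition grows linearly in $K$. Corollary 2, with $\gamma=1$, grows as $\log K$.

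**Table 1.** Bounds on $n^2\sigma^2\varepsilon/\alpha$ as $K\to\infty$.

| Analysis | Bound | Order in Example 1 |
|---|---|---|
| Chourasia et al. [1] | $S_g^2/\lambda$ | $d/\lambda$ |
| Bok et al. [5] | $(2-\eta\lambda)S_g^2/(4\lambda)$ | $d/\lambda$ |
| Corollary 1 | $\frac12S_H^2(3+\log(1+\kappa))$ | $\log(1+\kappa)/\lambda$ |
| Theorem 2 | $\frac52\int_0^{1/\lambda}\rho$ | $1/\lambda$ |

## 4 Tightness analysis: lower bounds on the privacy loss

The lower bounds for strongly convex losses in [1, 5] use quadratics. Ours need a Hessian that changes along the trajectory. The next lemma produces any prescribed sequence of Hessians and gradient differences from one fixed loss. A *body* is a compact, convex, origin-symmetric set with nonempty interior.

**Lemma 2 (Realizing a time-varying system).** *For $0\le j<K$, let $H_j$ be a symmetric matrix, $G_j\subset\mathbb R^d$ a body, and $g_j\in G_j$. Let the scalar $h$ satisfy $0<|1-\eta h|<1$. For large $R$, there are smooth functions $V,U$ on $\mathbb R^d$ and disjoint balls $O_j$ with the following properties as $R\to\infty$.*

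*(a) Uniformly on $\mathbb R^d$, $\nabla^2U=o(1)$, and $\nabla^2V$ is within $o(1)$ of a convex combination of $hI$ and some $H_j$.*

*(b) On $O_j$ we have $\nabla^2V=H_j$ and $\nabla U\in G_j$. Outside the balls, $\nabla U=0$.*

*(c) Take $\ell(\theta;x)=V(\theta)+xU(\theta)$ for $x\in\{0,1\}$, with $\mathcal C=\mathbb R^d$, $\theta_0=0$, $D=(0,\dots,0)$ and $D'=(1,0,\dots,0)$. For any vector $p_0\ne0$, put $p_{j+1}=(I-\eta H_j)p_j$. Then*

$$\liminf_{R\to\infty}R_\alpha(\theta_K\|\theta'_K)\ \ge\ \frac{\alpha\eta}{4n^2\sigma^2}\cdot\frac{(\sum_{j<K}g_j\cdot p_j)^2}{\sum_{j<K}|p_j|^2}.\tag{4}$$

It follows that Theorem 1 cannot be improved.

**Theorem 3 (Exactness).** *Let $W\subset[0,1]\times[0,\infty)$ be an envelope with nonempty interior. Consider one-dimensional, convex, $1/\eta$-smooth losses for which all neighboring pairs have envelope $W$. For all $K,n,\sigma$ and $\alpha>1$, the supremum of $R_\alpha(\theta_K\|\theta'_K)$ over these losses and pairs is $\alpha\eta M_K(W)^2/(4n^2\sigma^2)$.*

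We next fix the geometry in advance. Let $\mathcal F(A,\beta,G)$ be the class of losses on $\mathbb R^d$ with $A\preceq\nabla^2\ell\preceq\beta I$ and $\nabla\ell(\theta;x)-\nabla\ell(\theta;x')\in G$. Let $\varepsilon^*$ be the supremum of $R_\alpha(\theta_K\|\theta_K')$ over this class and all neighbors, starting from $\theta_0=0$.

**Theorem 4 (Tightness for every geometry).** *There is a universal constant $c_*>0$ with the following property. Let $0\preceq A\preceq\frac\beta2I$ have smallest eigenvalue $\lambda$, let $G$ be a body, and let $\eta\le1/\beta$. For all $K,n,\sigma$ and $\alpha>1$,*

$$c_*\,\frac{\alpha\,\mathcal I}{n^2\sigma^2}\ \le\ \varepsilon^*\ \le\ \frac52\,\frac{\alpha\,\mathcal I}{n^2\sigma^2},\qquad \mathcal I=\int_0^T\max_{g\in G}\,g^\top(I+\tau A)^{-1}g\,d\tau .$$

The worst loss tilts its stiff directions slightly as training proceeds. The tilt moves part of the record's influence into the flattest direction, where it decays slowly.

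For $A=\operatorname{diag}(\lambda,\beta/2)$ and $G=\{g:g^\top A^{-1}g\le S_H^2\}$, the integrand equals $S_H^2\beta/(2+\tau\beta)$. This gives the following.

**Corollary 3 (The logarithm is necessary).** *Let $0<\lambda\le\beta/2$ and $\eta K\ge1/\lambda$. Every loss in this two-dimensional class satisfies the hypothesis of Corollary 1, and*

$$\varepsilon^*\ge c_*\frac{\alpha S_H^2}{n^2\sigma^2}\log(1+\kappa/2).$$

**Comparison with the Gibbs distribution.** Gopi, Lee and Liu [12] show that densities proportional to $e^{-F}$ and $e^{-F'}$ are $(L/\sqrt m)$-indistinguishable when $F,F'$ are $m$-strongly convex and $F-F'$ is $L$-Lipschitz. Apply this in the variable $A^{1/2}\theta$. For every loss in Corollary 3, the Gibbs distribution proportional to $e^{-\mathcal L_D/\sigma^2}$ then has Rényi privacy loss at most $\alpha S_H^2/(2n^2\sigma^2)$. The iterates can exceed this by a factor of order $\log\kappa$, however small the step size. By (1), no such gap occurs in the isotropic case.

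**Large steps.** Lemma 2 also shows that (1) is optimal for $2/(\lambda+\beta)<\eta<2/\beta$, a range not covered by the optimality statement in [5]. Take $d=1$, $h\in(\lambda,\beta)$ with $\eta h\ne1$, $H_j\uparrow\beta$ and $g_j=(-1)^jS_g$. The right side of (4) then tends to (1).

## 5 Utility analysis for noisy gradient descent

Let $\lambda>0$, let $\theta^*$ minimize $\mathcal L_D$ over $\mathcal C$, and suppose $\mathbb E|\theta_0-\theta^*|^2\le R_0^2$. The next lemma follows from the last-iterate argument of Shamir and Zhang [17].

**Lemma 3 (Excess empirical risk).** *If $\eta=1/\beta$ and $K\ge\lceil\kappa\rceil$, then*

$$\mathbb E\,\mathcal L_D(\theta_K)-\mathcal L_D(\theta^*)\le\tfrac\lambda2R_0^2\,e^{-(K-\lceil\kappa\rceil)/\kappa}+d\sigma^2\big(3+2\log\lceil\kappa\rceil\big).$$

Combining it with Theorem 2 gives the following.

**Theorem 5 (Utility under RDP).** *Suppose $\int_0^{1/\lambda}\rho\le\mathcal I$ for all neighboring pairs. Set*

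$$\eta=\frac1\beta,\qquad\sigma^2=\frac{5\alpha\mathcal I}{2\varepsilon n^2},\qquad K\ge\lceil\kappa\rceil+\kappa\log\Big(1+\frac{\lambda R_0^2}{d\sigma^2}\Big).$$

*Then Noisy GD is $(\alpha,\varepsilon)$-RDP and has excess empirical risk $O\big(\alpha d\,\mathcal I\,(1+\log\kappa)/(\varepsilon n^2)\big)$.*

One may take $\mathcal I=\min\{S_g^2/\lambda,\ S_H^2\log(1+\kappa)\}$. The bound in [1] for $L$-Lipschitz losses has $\kappa L^2/\lambda$ in place of $\mathcal I(1+\log\kappa)$. In Example 1, the noise variance and the risk bound are smaller by a factor of order $d$ than those obtained by calibrating with (1).

If a fixed curvature matrix is public, one could instead precondition with it. Theorem 5 concerns the unmodified algorithm. It also applies when the curved directions depend on $\theta$ or on the data.

## 6 Conclusions

The privacy loss of Noisy GD depends on how sensitivity and curvature align. The sensitivity profile captures this dependence up to a universal constant. For records of bounded leverage, the cost of ill-conditioning is logarithmic, and this cost cannot be removed.

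**Future work.** Our results concern full-batch updates. With sampled mini-batches, data-dependent curvature is present only on average, and it is open whether (2) survives. We have also not optimized $c_*$.

# Appendix

Throughout, $s=\sqrt{2\eta}\,\sigma$, $\phi=\mathrm{id}-\eta\nabla\mathcal L_D$ and $\phi'=\mathrm{id}-\eta\nabla\mathcal L_{D'}$.

## A Proofs for Section 3: Privacy analysis

### Proof of Lemma 1

Move the point and the dataset together. Put $x_w=x+w(y-x)\in\mathcal C$, and differentiate $x_w-\eta\nabla(\mathcal L_D+\frac{t(w)}nU)(x_w)$ in $w$. This gives

$$\phi'(y)-\phi(x)=\int_0^1\Big[(I-\eta H(x_w,w))(y-x)-\tfrac\eta ng(x_w,w)\Big]dw .$$

Since $H$ is symmetric, the inner product of the integrand with a unit vector $v$ is at most $\frac\eta n\big(r|(I-\eta H)v|+|g\cdot v|\big)\le\frac\eta nF(r)$. ∎

### Proof of Theorem 1

Write $M=M_K(W)$.

*Step 1: a schedule of shifts.* For $u\in[0,\infty)^K$, define $r_K=0$ and $r_j=(F(r_{j+1})-u_j)_+$ for $j=K-1,\dots,0$. We claim that some $u$ with $|u|\le M$ gives $r_0=0$.

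All $c_j$ are nonnegative, so unrolling the recursion gives

$$r_0=\max_{0\le i\le K}\ \max_{(c_j,a_j)\in W}\ \sum_{j<i}(a_j-u_j)p_j ,$$

with $p_j$ as in (3). For $i\ge1$, replacing $c_{i-1}$ by $0$ is allowed and turns the full sum into the truncated one. Hence $r_0=\big(\max_{(p,y)\in\mathcal P}(y-u\cdot p)\big)_+$, where

$$\mathcal P=\Big\{\big((p_j)_{j<K},\textstyle\sum_{j<K}y_j\big):\ p_0=1,\ \ (p_{j+1},y_j)\in p_jW\text{ for all }j<K\Big\}.$$

This set is compact. It is convex because $\{(p,z):p\ge0,\ z\in pW\}$ is a convex cone. The minimax theorem and (3) now give

$$\min_{u\ge0,\,|u|\le M}\ \max_{\mathcal P}\,(y-u\cdot p)=\max_{\mathcal P}\,(y-M|p|)\le0 ,$$

which proves the claim.

*Step 2: the coupling.* Condition on $\theta_0$. Let $X_k$ be the run on $D$ with noise $Z_k$. Set $Y_0=X_0$ and

$$Y_{k+1}=\Pi_{\mathcal C}\big(\phi'(Y_k)-\Delta_k+sZ_k\big),$$

where $\Delta_k$ is the projection of $\phi'(Y_k)-\phi(X_k)$ onto the centered ball of radius $\frac\eta nu_{K-1-k}$. By Lemma 1 and nonexpansiveness of $\Pi_{\mathcal C}$, induction gives $|Y_k-X_k|\le\frac\eta nr_{K-k}$. Thus $Y_K=X_K$.

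So $X_K$ is the output of Algorithm 1 on $D'$ when the noise is $\tilde Z_k=Z_k-\Delta_k/s$. The variables $Z_0,\dots,Z_{k-1}$ can be recovered recursively from $\tilde Z_0,\dots,\tilde Z_{k-1}$, so $\Delta_k$ is a function of the latter. By (F2), $\tilde Z$ and $Z$ are $\frac{\eta M}{ns}$-indistinguishable, and by (F1) so are the two outputs. Finally, $x\mapsto\Phi(\Phi^{-1}(x)+\mu)$ is concave, so the conclusion survives averaging over $\theta_0$. ∎

**The rectangle.** Let $W=[0,c]\times[0,S_g]$ with $0<c<1$. In (3), both $p_j/c^j$ and $c^j$ are nonincreasing. Chebyshev's sum inequality with weights $c^j$, followed by Cauchy–Schwarz, gives

$$\sum p_j\sum c^{2j}\le\sum c^j\sum c^jp_j\le\sum c^j\Big(\sum c^{2j}\Big)^{1/2}|p| ,$$

with equality at $p_j=c^j$. Hence $M_K(W)^2=S_g^2(\sum c^j)^2/\sum c^{2j}$, which yields (1). The case $c=0$ is immediate.

### Proof of Theorem 2

Put $\zeta=1+\eta\lambda$. Every eigenvalue $h$ of $H$ satisfies $0\le1-\eta h\le1/\zeta$, and hence $\zeta(1-\eta h)^2\le1-\eta h$. For a unit vector $v$ and $c=|(I-\eta H)v|$, it follows that $\eta\,v^\top Hv\le1-\zeta c^2$.

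Cauchy–Schwarz gives $(g\cdot v)^2\le\rho(\tau)(1+\tau v^\top Hv)$. The pair therefore has the envelope

$$W=\Big\{(c,a)\in[0,1]\times[0,\infty):\ a^2\le\rho(\tau)\big(1+\tfrac\tau\eta(1-\zeta c^2)\big)\ \text{ for all }\tau\ge0\Big\}.$$

Indeed, each constraint is convex and is preserved when $c$ or $a$ decreases, and the constraint at $\tau=0$ bounds $a$.

Let $N_j=\tau_j/\eta$, so that $N_0=0$ and $N_j-\zeta N_{j-1}=1$. For any sequence in (3),

$$a_j^2p_j^2\le\rho(\tau_j)\big[p_j^2+N_j(p_j^2-\zeta p_{j+1}^2)\big].$$

Summation by parts gives

$$\sum_{j<K}N_j(p_j^2-\zeta p_{j+1}^2)=\sum_{1\le j<K}p_j^2-\zeta N_{K-1}p_K^2\le\sum_{j<K}p_j^2 .$$

By Cauchy–Schwarz, $M_K(W)^2\le2\sum_{j<K}\rho(\tau_j)$. Theorem 1 gives the first claim.

For the integral bound, let $j_0=\lfloor T/\eta\rfloor\ge1$. The profile is nonincreasing, and $\rho(\tau)\le2\rho(\tau+\eta)$ because $\eta H\preceq I$. Since $\tau_j\ge\eta j$, we get

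$$\eta\sum_{j<j_0}\rho(\tau_j)\le2\int_0^T\rho .$$

Terms with $j\ge j_0$ occur only if $T=1/\lambda$, and for them $\lambda\tau_j\ge\frac12$. The ratio $(1+\tau_jh)/(1+Th)$ is monotone in $h$. For $h\ge\lambda$ it is therefore at least

$$\min\Big\{\frac{1+\lambda\tau_j}2,\ \lambda\tau_j\Big\}\ge\frac{1+\lambda\tau_j}3=\frac{\zeta^j}3 .$$

So $\rho(\tau_j)\le3\rho(T)\zeta^{-j}$, and these terms contribute at most $3\rho(T)\,\eta\sum_{j\ge1}\zeta^{-j}=3T\rho(T)\le3\int_0^T\rho$. ∎

### Proof of Corollary 1

The hypothesis means that $g=H^{1/2}z$ with $|z|\le S_H$. Hence $\rho(\tau)\le S_H^2\beta/(1+\tau\beta)$, and it remains to bound $\sum_{j<K}\eta\beta/(1+\beta\tau_j)$.

The term $j=0$ is at most $1$. The terms with $1\le j\le j_0$ sum to at most $\log(1+\beta T)$. Terms with $j>j_0$ occur only if $T=1/\lambda$, and for them $\zeta^j\ge2$. Each is then at most $\eta/\tau_j\le2\eta\lambda\zeta^{-j}$, so together they contribute at most $2$. ∎

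### Proof of Corollary 2

Take $t(w)=\sin^2(\pi w/2)$, so that $t'^2=\pi^2t(1-t)$. Let $f_0,f_1$ be the functions $f(\cdot\,;x)$ of the two exchanged records. Then $nH\succeq(1-t)\nabla^2f_0+t\nabla^2f_1$. For any vector $v$, Cauchy–Schwarz gives

$$(g\cdot v)^2=\pi^2t(1-t)(v\cdot\nabla f_1-v\cdot\nabla f_0)^2\le\pi^2\big[(1-t)(v\cdot\nabla f_0)^2+t(v\cdot\nabla f_1)^2\big]\le\frac{\pi^2n}\gamma v^\top Hv .$$

Apply Corollary 1 with $S_H^2=\pi^2n/\gamma$. ∎

## B Proofs for Section 4: Tightness analysis

### Proof of Lemma 2

Write $j=K-1-k$, and let $e_1$ be the first coordinate vector. Noiseless gradient descent on $\frac h2|\theta-Re_1|^2$, started at $0$, visits the points $x_k=R(1-(1-\eta h)^k)e_1$. Their mutual distances are of order $R$. We modify the loss near each of them.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Put $\psi(r)=\chi(\log r/\log R)$ and

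$$V(\theta)=\frac h2|\theta-Re_1|^2+\frac12\sum_{k<K}\psi(|\theta-x_k|)\,(\theta-x_k)^\top(H_j-hI)(\theta-x_k).$$

For large $R$ the summands have disjoint supports. Also $r|\psi'(r)|+r^2|\psi''(r)|=O(1/\log R)$. So on the $k$-th support,

$$\nabla^2V=(1-\psi)hI+\psi H_j+O(1/\log R).$$

Let $O_j$ be the ball of radius $R^{1/4}$ about $x_k$. On it, $\nabla^2V=H_j$.

To construct $U$, consider the norm $\|y\|_j=\max_{g\in G_j}g\cdot y$. Clip $g_j\cdot y$ to the interval with endpoints $\pm(1-\|y\|_j)_+$. The result has compact support and equals $g_j\cdot y$ near $0$. It is 1-Lipschitz for $\|\cdot\|_j$, so its gradient lies in $G_j$ almost everywhere. Convolving with a narrow even mollifier gives a smooth function $\omega_j$ with the same three properties. Set

$$U(\theta)=\sum_{k<K}R^{1/5}\omega_j\big((\theta-x_k)/R^{1/5}\big).$$

Then $\nabla^2U=O(R^{-1/5})$, and the $k$-th summand is supported inside $O_j$ for large $R$. This proves (a) and (b).

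For (c), let $x=0$ on $D$ and $x=1$ on $D'$. As long as the deviation $y_k=\theta_k-x_k$ is smaller than a fixed multiple of $R^{1/5}$, it satisfies exactly

$$y_{k+1}=(I-\eta H_j)y_k-x\tfrac\eta ng_j+sZ_k,\qquad y_0=0 .$$

This recursion does not depend on $R$, so its solution stays in that range with probability tending to one. Hence $p_0\cdot(\theta_K-x_K)$ converges in law to

$$\mathcal N\Big(-x\tfrac\eta n\sum_jg_j\cdot p_j,\ \ s^2\sum_j|p_j|^2\Big).$$

The Rényi divergence between the two limits is the right side of (4). Now apply (F3). ∎

### Proof of Theorem 3

The upper bound is Theorem 1. For the lower bound, continuity lets us choose interior points $(c_j,a_j)$ of $W$ that come arbitrarily close to the maximum in (3). Apply Lemma 2 with

$$d=1,\qquad H_j=(1-c_j)/\eta,\qquad h=H_0,\qquad G_j=[-a_j,a_j],\qquad g_j=a_j .$$

For large $R$, (a) shows that the losses are convex and $1/\eta$-smooth. On $O_j$, the contraction factor is $c_j+o(1)$ and $|g|\le a_j$. Elsewhere, $g=0$ and the contraction factor is at most $\max_jc_j+o(1)$. So every neighboring pair has envelope $W$, and (4) finishes the proof. ∎

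### Proof of Theorem 4

In this proof, $\rho(\tau)=\max_{g\in G}g^\top(I+\tau A)^{-1}g$. The upper bound follows from Theorem 2, since $H\succeq A$ implies $(I+\tau H)^{-1}\preceq(I+\tau A)^{-1}$.

For the lower bound, we find $A\preceq H_j\preceq\beta I$, $g_j\in G$ and vectors $p_{j+1}=(I-\eta H_j)p_j$ such that

$$\frac{(\sum_{j<K}g_j\cdot p_j)^2}{\sum_{j<K}|p_j|^2}\gtrsim\frac{\mathcal I}\eta .\tag{5}$$

Here $\gtrsim$ and $\lesssim$ hide universal constants. This suffices. Take $h=3\beta/4$, and replace $H_j$ by $(1-\epsilon)H_j+\epsilon hI$, which lies strictly between $A$ and $\beta I$. Lemma 2 then produces losses in $\mathcal F(A,\beta,G)$ for large $R$, and the ratio in (4) is continuous as $\epsilon\to0$.

Let $m=\lceil1/(\eta\beta)\rceil$, so that $1\le\eta\beta m\le2$.

*Step 1: feasible transitions.* Suppose that vectors $p,p'$ satisfy

$$|p|^2-|p'|^2\ \ge\ 6\eta\,p^\top Ap+8m|p-p'|^2 .\tag{6}$$

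We claim that $p'=(I-\eta H)p$ for some $A\preceq H\preceq\beta I$. Put $q=(p-p')/\eta$ and $y=q-Ap$. Then

$$p\cdot q\ge\frac{|p|^2-|p'|^2}{2\eta}\ge3p^\top Ap+\frac4\beta|q|^2 .$$

Since $A\preceq\frac\beta2I$, we get $|y|^2\le2|q|^2+\beta\,p^\top Ap\le\frac\beta2\,p\cdot y$. So $H=A+yy^\top/(p\cdot y)$ works. If $y=0$, take $H=A$.

*Step 2: time scales.* Let $b_i=160\cdot2^im$, and let $J$ be the number of indices $i\ge0$ with $2\eta b_i\le T$.

If $J=0$, then $\mathcal I\le T\rho(0)\lesssim\eta\rho(0)\min\{K,m\}$. Take $H_j=\beta I$, and let $p_0$ and all $g_j$ equal a longest vector of $G$. The left side of (5) is at least $\rho(0)\sum_{j<K}(1-\eta\beta)^j\gtrsim\rho(0)\min\{K,m\}$, as required.

Now let $J\ge1$, and put

$$N=b_J,\qquad\rho_i=\rho(\eta b_i),\qquad Q=\sum_{i<J}b_i\rho_i .$$

Then $\eta N\le T<2\eta N$, so $N\le K$ and $\eta\lambda\le1/N$. We also have $\rho_i/2\le\rho_{i+1}\le\rho_i$ and $\rho(0)\le(1+\eta b_0\beta/2)\rho_0\le161\rho_0$. Therefore

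$$\mathcal I\le\eta b_0\rho(0)+\eta Q+\eta b_J\rho_J\le164\,\eta Q .\tag{7}$$

*Step 3: the trajectory.* Let $\xi$ be a unit eigenvector of $A$ with eigenvalue $\lambda$. For $i<J$, let $g^{(i)}\in G$ attain $\rho_i$, with its sign chosen so that $g^{(i)}\cdot\xi\ge0$. Put $z_i=(I+\eta b_iA)^{-1}g^{(i)}$, so that

$$g^{(i)}\cdot z_i=|z_i|^2+\eta b_i\,z_i^\top Az_i=\rho_i .$$

Let $z_i^\perp$ be the component of $z_i$ orthogonal to $\xi$. Since $\xi$ is an eigenvector, $|z_i^\perp|^2\le\rho_i$ and $\eta(z_i^\perp)^\top Az_i^\perp\le\rho_i/b_i$.

In block $i$, meaning $b_i\le j<2b_i$, define

$$\chi_j=\frac2{b_i}\min\{j-b_i,\,2b_i-j\},\qquad v_j=\chi_jz_i^\perp,\qquad f_j=\frac{11\sqrt{\rho_i}}{b_i},\qquad g_j=g^{(i)} .$$

Outside these $J$ blocks, set $v_j$, $f_j$ and $g_j$ to zero. For $j\le N$, define $p_j=v_j+r_j\xi$, where

$$r_N=\sqrt{\rho_{J-1}},\qquad(1-6\eta\lambda)\,r_j=r_{j+1}+f_j\quad(j<N).$$

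The sequence $r_j$ is nonincreasing, and $r_j\ge\sqrt{\rho_i}$ throughout block $i$. For the last block this follows from the value of $r_N$. For the others, $r_j\ge r_{b_{i+1}}\ge11\sqrt{\rho_{i+1}}\ge\sqrt{\rho_i}$.

*Step 4: feasibility.* For $j<N$, let $\delta=r_j-r_{j+1}=6\eta\lambda r_j+f_j$. Then $\delta\le(6/N+11/b_0)r_j\le r_j/(9m)$, and so

$$r_j^2-r_{j+1}^2-8m\delta^2=\delta\big(2r_j-(1+8m)\delta\big)\ge\delta r_j=6\eta\lambda r_j^2+f_jr_j .$$

In block $i$,

$$|v_{j+1}|^2-|v_j|^2+6\eta\,v_j^\top Av_j+8m|v_j-v_{j+1}|^2\le\Big(4+6+\frac{32m}{b_i}\Big)\frac{\rho_i}{b_i}\le f_jr_j .$$

For $j<b_0$, the left side is zero and $f_j=0$. Since every $v_j$ is orthogonal to $\xi$, the two displays give (6) for the pair $p_j,p_{j+1}$. Step 1 supplies $H_j$ for $j<N$. For $j\ge N$, take $H_j=\beta I$.

*Step 5: the ratio.* In block $i$ we have $r_j\ge|z_i|$ and $g^{(i)}\cdot\xi\ge0$. Hence $g_j\cdot p_j\ge\chi_j\,g^{(i)}\cdot z_i=\chi_j\rho_i$. The weights $\chi_j$ sum to $b_i/2$ over the block, so

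$$\sum_jg_j\cdot p_j\ge Q/2 .$$

For the denominator, $(1-6\eta\lambda)^{-N}\le e^7$. Thus $r_j\lesssim\sum_{i\le l<J}\sqrt{\rho_l}$ in block $i$, and the bound for $i=0$ also covers $j<b_0$. Since $|p_j|^2\le2r_j^2$, Young's convolution inequality gives

$$\sum_{j<N}|p_j|^2\lesssim\sum_{i<J}\Big(\sum_{i\le l<J}2^{-(l-i)/2}\sqrt{b_l\rho_l}\Big)^2\lesssim Q .$$

Finally, $\sum_{j\ge N}|p_j|^2\le m\rho_{J-1}\le Q$. The left side of (5) is therefore $\gtrsim Q$, and (7) completes the proof. ∎

## C Proofs for Section 5: Utility analysis

### Proof of Lemma 3

Write $\mathcal L=\mathcal L_D$. For $u\in\mathcal C$, optimality of the projection gives

$$\eta\nabla\mathcal L(\theta_k)\cdot(\theta_{k+1}-u)\le\tfrac12\big(|\theta_k-u|^2-|\theta_{k+1}-u|^2-|\theta_{k+1}-\theta_k|^2\big)+sZ_k\cdot(\theta_{k+1}-u).$$

Convexity and smoothness give

$$\mathcal L(\theta_{k+1})-\mathcal L(u)\le\nabla\mathcal L(\theta_k)\cdot(\theta_{k+1}-u)+\tfrac\beta2|\theta_{k+1}-\theta_k|^2 .$$

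Suppose $u$ is determined by $\theta_0,\dots,\theta_k$. Then $\mathbb E\,Z_k\cdot(\theta_{k+1}-u)=\mathbb E\,Z_k\cdot(\theta_{k+1}-\Pi_{\mathcal C}\phi(\theta_k))\le sd$. Hence

$$\mathbb E[\mathcal L(\theta_{k+1})-\mathcal L(u)]\le\frac{\mathbb E|\theta_k-u|^2-\mathbb E|\theta_{k+1}-u|^2}{2\eta}+2d\sigma^2 .\tag{8}$$

Let $E_i$ be the average of $\mathbb E\mathcal L(\theta_k)$ over the last $i$ iterates, and let $i_*=\lceil\kappa\rceil$. Summing (8) over the last $i$ steps with $u=\theta_{K-i}$ gives $E_i\le\mathbb E\mathcal L(\theta_{K-i})+2d\sigma^2$. It follows that $E_i\le E_{i+1}+2d\sigma^2/(i+1)$, and so

$$E_1\le E_{i_*}+2d\sigma^2\log i_* .$$

Summing (8) over the last $i_*$ steps with $u=\theta^*$ gives

$$E_{i_*}-\mathcal L(\theta^*)\le\tfrac\lambda2\,\mathbb E|\theta_{K-i_*}-\theta^*|^2+2d\sigma^2 .$$

Finally, $\theta^*=\Pi_{\mathcal C}\phi(\theta^*)$, and $\phi$ is $(1-1/\kappa)$-Lipschitz on $\mathcal C$. So $\mathbb E|\theta_{k+1}-\theta^*|^2\le(1-1/\kappa)\,\mathbb E|\theta_k-\theta^*|^2+s^2d$, which yields

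$$\mathbb E|\theta_k-\theta^*|^2\le e^{-k/\kappa}R_0^2+2d\sigma^2/\lambda .$$

The last three displays prove the lemma. ∎

### Proof of Theorem 5

Privacy follows from Theorem 2 and the choice of $\sigma^2$. The choice of $K$ makes the first term in Lemma 3 at most $d\sigma^2/2$. Substituting $\sigma^2$ gives the risk bound. ∎
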